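\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hadam}{\boxdot}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\mask}{\boldsymbol{1}_{\Omega}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\begin{document}
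\title{An Elementary Analysis of Weighted HOSVD for Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor completion asks for an estimate of a low-rank tensor from some of its entries. Chao, Huang and Needell bounded the error of a weighted Higher Order Singular Value Decomposition (HOSVD) for every fixed sampling pattern under Gaussian noise. We give a short proof of their theorem, with the same success probability and a smaller bound. It needs no max-norm factorization and no imported matrix concentration inequality: its only inputs are the Eckart--Young theorem and Wick's formula for Gaussian moments. We also give short proofs of the accompanying upper and lower bounds for random sampling, and extend the lower bound to every sampling pattern.
\end{abstract}

\section{Introduction}

Multiway data are seldom observed in full, and the positions that are observed need not look like a uniform random sample. Some parts of the data can then be recovered much better than others, so it is reasonable to weight the error. Foucart et al.~\cite{FNPPW} developed this point of view for matrices. Chao, Huang and Needell~\cite{CHN} carried it over to tensors of low Tucker rank. Their algorithm rescales the observations by a rank-one weight tensor, computes a truncated HOSVD, and rescales once more. Their main theorem \cite[Theorem 3.2, stated formally as Theorem B.1]{CHN} bounds its weighted error for an arbitrary sampling pattern.

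The proof in \cite{CHN} starts with a telescoping comparison of the true and estimated singular projections, which reduces the problem to spectral norms. It then quotes three results:
\begin{enumerate}
\item[(1)] the max-norm bound $\|T\|_{\max}\le\sqrt{\rank T}\,\|T\|_\infty$, a consequence of John's ellipsoid theorem (see \cite{LMSS});
\item[(2)] the Schur multiplier inequality $\|M\hadam T\|_2\le\|T\|_{\max}\|M\|_2$ for the entrywise product $\hadam$;
\item[(3)] the tail bound for matrix Gaussian series \cite{Tropp}.
\end{enumerate}

{\bf Main question.} Can the same guarantee, including its constants and its dependence on the ranks, be proved directly, without these tools?

\subsection{Contributions}
We answer this question with a proof in three short steps.

First, the squared error of HOSVD is at most the sum of the squared errors of $n$ ordinary truncated SVDs, where $n$ is the order of the tensor. In a suitable basis this holds coordinate by coordinate, so no projections have to be compared.

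Second, we never estimate the spectral norm of the sampling error $M\hadam T$. Only its inner product with the estimation error $\Delta$ matters. This equals $\langle M,T\hadam\Delta\rangle$, and $T\hadam\Delta$ has rank at most $2r^2$ when the target rank is $r$. The square root of that rank is the factor we need, so (1) and (2) drop out.

Third, the noise has independent entries, and a few lines of counting replace (3).

The same count handles the random sampling patterns of \cite[Theorem B.4]{CHN}. For the lower bound \cite[Theorem B.11]{CHN}, we use block-constant tensors and test one entry at a time. This replaces a packing construction and the inequalities of Hanson--Wright and Fano.

\subsection{Organization}
Section~\ref{sec:background} discusses earlier work, fixes notation and describes the problem. Section~\ref{sec:results} contains the statements and compares them with \cite{CHN}. The whole proof of the main theorem is Appendix~\ref{app:main}. The two accompanying bounds are proved in Appendix~\ref{app:case}.

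\section{Related Work, Background, and Problem Statement}\label{sec:background}
We review the matrix literature and then the tensor literature, and indicate along the way which ideas we borrow.

\subsection{Matrix Completion}
Keshavan, Montanari and Oh~\cite{KMO} analyze a truncated SVD of randomly sampled entries by bounding the spectral norm of the perturbation and then passing to the Frobenius norm. The weighted bound for fixed patterns is due to \cite{FNPPW}. We start instead from the standard ``basic inequality'' of least squares, used for low-rank regression in, e.g., \cite{BSW}. The idea of testing a centered sampling pattern against a Hadamard product appears in Bhojanapalli and Jain~\cite{BJ} and in Chen and Li~\cite{CL}. Their estimates involve the row norms of low-rank factors. Here we use only the rank and the largest entry, so no well-balanced factorization has to be found.

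Our Lemma~\ref{lem:gauss} on the noise is a known special case of \cite[Theorem 1.5]{Tropp}; see \cite{vH} for the moment approach to such bounds. The proof below combines two known devices. We bound each Wick pairing separately, as Buchholz~\cite{Buchholz} does, and we sum along a walk, as Bandeira and van Handel do in \cite[Lemma 2.5]{BvH}.

\subsection{Tensor Completion Problem}
Deterministic tensor completion is also studied in \cite{HZ,HLRZ}, for other estimators and under CP rank assumptions. Sharp perturbation bounds for the truncated SVD and for higher-order orthogonal iteration are given in \cite{LHZ} and \cite{LRYZ}. These express the error through norms of the perturbation, which in the present problem would still have to be estimated. Our reduction from tensors to matrices adapts the argument for the HOSVD truncation bound of De Lathauwer, De Moor and Vandewalle~\cite{DDV}, which is the case $\cS=\cB$ of \eqref{eq:modes} below. Our lower bound follows Assouad's coordinatewise method~\cite{Assouad}, with blocks chosen by Graham's greedy rule~\cite{Graham}.

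\subsubsection{Preliminaries and Notations}
Tensors belong to $\R^{d_1\times\cdots\times d_n}$, and we put
\[
[d]=\{1,\dots,d\},\qquad D=\prod_{k=1}^n d_k,\qquad N_k=d_k+\prod_{j\ne k}d_j .
\]
The unfolding $\cX_{(k)}$ arranges the entries of $\cX$ in a $d_k\times\prod_{j\neq k}d_j$ matrix whose rows correspond to the $k$-th index. The Tucker rank of $\cX$ is the list of the ranks of its unfoldings. We write $K_{\br}$ for the set of tensors of Tucker rank $\br=(r_1,\dots,r_n)$, where $1\le r_k\le d_k$. Further, $\cX^{(\alpha)}$ is the entrywise power, $\mask$ is the indicator tensor of a set $\Omega$ of positions, and $\|\cX\|_\infty$ is the largest absolute value of an entry. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

For matrices $X,Y$ of the same size,
\begin{equation}\label{eq:facts}
\rank(X\hadam Y)\le\rank X\cdot\rank Y,
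\qquad
\langle X,Y\rangle\le\sqrt{\rank Y}\,\|X\|_2\|Y\|_F .
\end{equation}
The first inequality follows from $(uv^T)\hadam(xy^T)=(u\hadam x)(v\hadam y)^T$. For the second, expand $Y$ in its SVD and apply Cauchy--Schwarz to the singular values. We also use two textbook facts.
\begin{itemize}
\item \emph{Eckart--Young.} Projecting the columns of a matrix $B$ onto its $r$ leading left singular vectors gives a minimizer of $\|X-B\|_F$ over $\rank X\le r$.
\item \emph{Wick's formula.} For centered, jointly Gaussian $g_1,\dots,g_{2p}$, we have $\E[g_1\cdots g_{2p}]=\sum_\pi\prod_{\{s,t\}\in\pi}\E[g_sg_t]$, where $\pi$ runs over the $(2p)!/(2^pp!)$ partitions of $[2p]$ into pairs.
\end{itemize}

\subsubsection{Tensor Completion Problem under Study}
Throughout, $\cW=\bw_1\otimes\cdots\otimes\bw_n$ is a rank-one tensor with positive entries; we take the vectors $\bw_k$ positive. Given $\Omega\subseteq[d_1]\times\cdots\times[d_n]$, one observes $\mask\hadam(\cT+\cZ)$, where $\cT$ is unknown and $\cZ$ has independent $\mathcal N(0,\sigma^2)$ entries. The normalized error of an estimate $\hT$ is
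\[
\err(\hT,\cT)=\frac{\|\cW^{(1/2)}\hadam(\cT-\hT)\|_F}{\|\cW^{(1/2)}\|_F}.
\]
The \emph{weighted HOSVD} estimate of \cite{CHN} is
\begin{equation}\label{eq:alg}
\hT=\cW^{(-1/2)}\hadam(P_1\cdots P_n\cB),
\qquad
\cB=\cW^{(-1/2)}\hadam\mask\hadam(\cT+\cZ).
\end{equation}
Here $P_k$ acts on tensors by $(P_k\cX)_{(k)}=\widehat U_k\widehat U_k^T\cX_{(k)}$, and the columns of $\widehat U_k$ are $r_k$ leading left singular vectors of $\cB_{(k)}$, with ties broken arbitrarily.

\section{Main Results}\label{sec:results}
As in \cite{CHN}, the pattern enters through two numbers for each mode. Set
\[
\cM=\cW^{(-1/2)}\hadam\mask-\cW^{(1/2)},\qquad \lambda_k=\|\cM_{(k)}\|_2,
\]
and let $\mu_k^2$ be the largest row or column sum of $(\cW^{(-1)}\hadam\mask)_{(k)}$.

\subsection{General Upper Bound for Weighted HOSVD}

\begin{theorem}\label{thm:main}
Fix $\cW$, $\Omega$ and $\br$. With probability at least $1-\sum_k1/N_k$ over $\cZ$, the estimate \eqref{eq:alg} satisfies
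\begin{equation}\label{eq:main}
\|\cW^{(1/2)}\hadam(\cT-\hT)\|_F^2
\le 8\sum_{k=1}^n\Bigl(r_k\lambda_k\|\cT\|_\infty+2\sigma\mu_k\sqrt{r_k\log N_k}\Bigr)^2
\end{equation}
simultaneously for all $\cT$ with $\rank\cT_{(k)}\le r_k$ for every $k$. In particular,
\begin{equation}\label{eq:chn}
\|\cW^{(1/2)}\hadam(\cT-\hT)\|_F
\le\sum_{k=1}^n\Bigl(3r_k\lambda_k\|\cT\|_\infty+6\sigma\mu_k\sqrt{r_k\log N_k}\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:chn}, with this probability, is \cite[Theorem B.1]{CHN}. It follows from \eqref{eq:main} because $\sqrt8<3$ and the $\ell_2$ norm is at most the $\ell_1$ norm. When the modes contribute equally, \eqref{eq:main} improves the error bound by a factor of more than $\sqrt n$.
\end{remark}

\subsection{Case Study: When \texorpdfstring{$\Omega\sim\cW$}{the Pattern Is Random}}
The notation $\Omega\sim\cW$ means that the positions $i$ are included in $\Omega$ independently, with probabilities $\cW_i$.

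\begin{theorem}[Upper bound]\label{thm:random}
Let all entries of $\cW$ lie in $[D^{-1/2},1]$, and let $\Omega\sim\cW$. With probability at least $1-e^{-3\sqrt D/104}-\sum_k2/N_k$, the pattern $\Omega$ has the following property. With probability at least $1-\sum_k1/N_k$ over $\cZ$, for all $\cT\in K_{\br}$ with $\|\cT\|_\infty\le\beta$, the estimate \eqref{eq:alg} satisfies
\[
\err(\hT,\cT)\le\frac{\sqrt5}{\sqrt{|\Omega|}}\sum_{k=1}^n\bigl(3\beta r_k+6\sigma\sqrt{r_k}\bigr)\sqrt{N_k}\,\log N_k .
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem B.4]{CHN} with a misprint corrected: the noise term there is divided by $|\Omega|$, whereas its derivation gives $\sqrt{|\Omega|}$. The informal version \cite[Theorem 3.4]{CHN} has $\sqrt{|\Omega|}$ but leaves the logarithm out of that term. Neither variant holds in general. Take $n=2$, $d_1=d_2=d$, $\cW\equiv1/d$, $\br=(1,1)$ and let $\beta\to0$. In the limit the error is $\|\mask\hadam\cZ\|_2\ge\max_{i\in\Omega}|\cZ_i|$. This maximum is of order $\sigma\sqrt{\log d}$, while both variants give $O(\sigma)$.
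\end{remark}

The lower bound needs neither a random pattern nor flat weights.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\cW$, $\Omega$, $\beta,\sigma>0$, and $\br$ with $K_{\br}\neq\emptyset$. Put
\[
q=\prod_{k=1}^n\Bigl(\frac1{r_k}+\frac{\|\bw_k\|_\infty}{\|\bw_k\|_1}\Bigr).
\]
For every estimator $\hT$, possibly randomized, there is a $\cT\in K_{\br}$ with $\|\cT\|_\infty\le\beta$ such that, with probability at least $1/2$,
\[
\err(\hT,\cT)\ge\frac18\min\Bigl\{\beta,\frac{\sigma}{2\sqrt{q|\Omega|}}\Bigr\}.
\]
\end{theorem}

\begin{remark}
Suppose that $\max\bw_k\le C'\min\bw_k$ for every $k$, as in \cite[Theorem B.11]{CHN}. Put $R=\prod_kr_k$ and $Q=\prod_k(1+2C'^2r_k/d_k)$. The lower bound asserted there is at most
\[
c\min\Bigl\{\frac{\beta}{\sqrt{\log(8D)}},\ \sigma\sqrt{\frac{R}{|\Omega|}}\,\min\bigl\{1,(Q-1)^{-1/2}\bigr\}\Bigr\}.
\]
Since $\|\bw_k\|_\infty/\|\bw_k\|_1\le C'/d_k$ and $C'\ge1$, we have $1/q\ge R/Q\ge\frac R2\min\{1,(Q-1)^{-1}\}$. So Theorem~\ref{thm:lower} implies that result, with $c=1/(16\sqrt2)$ and for every $\Omega$.
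\end{remark}

\section{Conclusions}
The guarantee for weighted HOSVD follows from the optimality of the truncated SVD in each mode, the rank of a Hadamard product, and a count of walks. The gap between the upper and lower bounds for random patterns is already present in \cite{CHN}, and we have not tried to close it.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We begin with the only probabilistic ingredient.

\begin{lemma}\label{lem:gauss}
Let $X$ be an $a\times b$ matrix with independent centered Gaussian entries, and let $N=a+b$. If the matrix $V$ of their variances has all row and column sums at most $v$, then $\Prob\{\|X\|_2>2\sqrt{v\log N}\}\le1/N$.
\end{lemma}

\begin{proof}
We may assume $v>0$ and, by transposing, $a\le N/2$. For $p\ge1$,
\begin{equation}\label{eq:trace}
\|X\|_2^{2p}\le\tr\bigl((XX^T)^p\bigr)=\sum_{\text{walks}}X_{e_1}\cdots X_{e_{2p}} .
\end{equation}
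Here a walk $x_0,x_1,\dots,x_{2p}=x_0$ starts at a row and alternates between rows and columns, and $e_t$ is the position where $x_{t-1}$ and $x_t$ cross. Say that it \emph{obeys} a partition $\pi$ of $[2p]$ if $e_s=e_t$ whenever $s$ and $t$ share a block. Writing $|\pi|$ for the number of blocks, we have
\begin{equation}\label{eq:count}
\sum_{\text{walks obeying }\pi}\ \prod_{I\in\pi}V_{e_{\min I}}\le a\,v^{|\pi|}.
\end{equation}
Indeed, drop the condition $x_{2p}=x_0$ and sum over $x_{2p},\dots,x_1,x_0$ in this order. If $t$ is first in its block, the sum of $V_{e_t}$ over $x_t$ is a row or column sum, hence at most $v$. Otherwise $e_t$ must repeat an earlier position, which leaves at most one choice of $x_t$. Finally, there are $a$ choices of $x_0$.

By Wick's formula, the mean of the trace in \eqref{eq:trace} is the sum of the left side of \eqref{eq:count} over all pairings. Hence $\E\|X\|_2^{2p}\le a\,v^p(2p)!/(2^pp!)$, and summing the power series gives $\E\cosh(\theta\|X\|_2)\le ae^{\theta^2v/2}$. Markov's inequality with $\theta=u/v$ yields $\Prob\{\|X\|_2>u\}\le Ne^{-u^2/(2v)}$. Take $u=2\sqrt{v\log N}$.
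\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\cS=\cW^{(1/2)}\hadam\cT$ and $\cG=\cW^{(-1/2)}\hadam\mask\hadam\cZ$. Then
\[
\cW^{(1/2)}\hadam(\hT-\cT)=P_1\cdots P_n\cB-\cS,
\qquad
\cB-\cS=\cM\hadam\cT+\cG .
\]

\emph{Step 1: from the tensor to its unfoldings.}
Extend the columns of each $\widehat U_k$ to an orthonormal basis of $\R^{d_k}$, and write tensors in the orthonormal basis of outer products of these vectors. Each $P_k$ keeps some coordinates and sets the others to zero. So every coordinate of $P_1\cdots P_n\cB$ equals the same coordinate of $P_k\cB$ for some $k$: choose a $k$ that sets it to zero, or any $k$ if none does. Subtracting the coordinates of $\cS$, squaring and summing gives
\begin{equation}\label{eq:modes}
\|P_1\cdots P_n\cB-\cS\|_F^2\le\sum_{k=1}^n\|P_k\cB-\cS\|_F^2 .
\end{equation}

\emph{Step 2: one unfolding.}
Fix $k$, and let $B,S,T,M,G,\Delta$ be the mode-$k$ unfoldings of $\cB,\cS,\cT,\cM,\cG$ and $P_k\cB-\cS$. The unfolding of $\cW^{(1/2)}$ has rank one, so \eqref{eq:facts} gives in turn
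\[
\rank S\le r_k,\qquad\rank\Delta\le2r_k,\qquad\rank(T\hadam\Delta)\le2r_k^2 .
\]
By Eckart--Young, $\|S+\Delta-B\|_F^2\le\|S-B\|_F^2$. Expanding the square and using \eqref{eq:facts},
\begin{align*}
\|\Delta\|_F^2\le2\langle B-S,\Delta\rangle
&=2\langle M,T\hadam\Delta\rangle+2\langle G,\Delta\rangle\\
&\le2\sqrt{2r_k^2}\,\lambda_k\|T\hadam\Delta\|_F+2\sqrt{2r_k}\,\|G\|_2\|\Delta\|_F .
\end{align*}
Since $\|T\hadam\Delta\|_F\le\|\cT\|_\infty\|\Delta\|_F$, we obtain
\begin{equation}\label{eq:one}
\|P_k\cB-\cS\|_F\le\sqrt8\,\bigl(r_k\lambda_k\|\cT\|_\infty+\sqrt{r_k}\,\|\cG_{(k)}\|_2\bigr).
\end{equation}

\emph{Step 3: the noise.}
Apply Lemma~\ref{lem:gauss} to each $\cG_{(k)}$ with $v=\sigma^2\mu_k^2$. With probability at least $1-\sum_k1/N_k$, we have $\|\cG_{(k)}\|_2\le2\sigma\mu_k\sqrt{\log N_k}$ for all $k$. This event does not depend on $\cT$, and on it \eqref{eq:modes} and \eqref{eq:one} give \eqref{eq:main}.
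\end{proof}

\section{Proof of Theorems~\ref{thm:random} and~\ref{thm:lower}}\label{app:case}

\subsection{Upper Bound}
We reprove the estimates that we need from \cite[Lemmas B.2 and B.3]{CHN}. The count \eqref{eq:count}, which holds for every nonnegative $V$ with row and column sums at most $v$, takes the place of the matrix Bernstein inequality.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $m=\|\cW^{(1/2)}\|_F^2=\E|\Omega|\ge\sqrt D$. By \eqref{eq:chn}, it suffices to show that, with the stated probability,
\[
|\Omega|\le\tfrac54m,\qquad \mu_k^2\le4N_k\log N_k,\qquad\lambda_k\le2\sqrt{N_k}\,\log N_k\quad\text{for all }k .
\]
Since $\E(5/4)^{|\Omega|}\le e^{m/4}$, the first inequality fails with probability at most $e^{m/4}(5/4)^{-5m/4}\le e^{-3m/104}$. Now fix $k$ and write $N=N_k$. We may assume $N\ge3$, as otherwise the stated probability is negative. By the AM--GM inequality, $1/\cW_i\le\sqrt D\le N/2$ for all $i$.

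\emph{The bound on $\mu_k$.} Each of the $N$ row and column sums $L$ defining $\mu_k^2$ has mean at most $N$ and independent terms in $[0,N/2]$. From $e^x\le1+2x$ on $[0,1]$ we get $\E e^{2L/N}\le e^4$. Therefore
\[
\Prob\{\mu_k^2>4N\log N\}\le N\cdot e^4N^{-8}\le\frac1{4N}.
\]

\emph{The bound on $\lambda_k$.} Let $X$ be $\cM_{(k)}$ or its transpose, chosen to have at most $N/2$ rows. Its entries are independent and centered, with $\E X_e^2\le1$ and $X_e^2\le N$. Thus $|\E X_e^\ell|\le N^{\ell/2-1}$ for $\ell\ge2$. Group the walks in \eqref{eq:trace} by the partition $\pi$ that records exactly which $e_t$ coincide. A walk contributes zero to the mean if $\pi$ has a singleton, and at most $N^{p-|\pi|}$ otherwise. By \eqref{eq:count} with $V\equiv1$, a group has at most $(N/2)N^{|\pi|}$ walks. Hence
\[
\E\lambda_k^{2p}\le(N/2)\,N^p\,b_{2p},
\]
where $b_j$ counts the partitions of $[j]$ without singletons. These numbers have exponential generating function $f(x)=\sum_jb_jx^j/j!=\exp(e^x-1-x)$, and $f(1)+f(-1)<2.051+1.445<7/2$. It follows that
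\[
\E\cosh\bigl(\lambda_k/\sqrt N\bigr)\le\frac N2\cdot\frac{f(1)+f(-1)}2\le\frac{7N}8 .
\]
As $\cosh(2\log N)\ge N^2/2$, Markov's inequality gives $\Prob\{\lambda_k>2\sqrt N\log N\}\le7/(4N)$. The two failure probabilities for mode $k$ add up to at most $2/N_k$, and a union bound finishes the proof.
\end{proof}

\subsection{Lower Bound}
We draw a random block-constant tensor and show that an estimator is likely to miss a fixed share of its entries.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling $\cW$ changes neither $q$ nor the error, so assume $\|\bw_k\|_1=1$ for all $k$. Split $[d_k]$ into $r_k$ classes by putting each index in turn into a class of least current $\bw_k$-weight. No class stays empty, since the weights are positive and $d_k\ge r_k$. A class weighs at most $1/r_k$ just before it receives its last index, so it ends with weight at most $1/r_k+\|\bw_k\|_\infty$. Products of classes therefore partition the positions into boxes $J$ of $\cW$-weights $p_J\le q$, with $\sum_Jp_J=1$. Let $n_J=|\Omega\cap J|$.

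Put $h=\min\{\beta,\sigma/(2\sqrt{q|\Omega|})\}$. Let $\cT$ be constant on each box, with values that are independent and uniform on $[-h,h]$. These values form an $r_1\times\cdots\times r_n$ tensor $\cC$ with the same Tucker rank as $\cT$. The polynomial $\prod_k\det(\cC_{(k)}\cC_{(k)}^T)$ is nonzero at the Tucker core of any element of $K_{\br}$. It is thus nonzero almost surely, and so $\cT\in K_{\br}$ almost surely.

Fix a position $i$ in a box $J$ and condition on the values of the other boxes. Write $\Prob_\theta$ for probability when the value on $J$ is $\theta$. Under $\Prob_\theta$ and $\Prob_0$, the observed entries are Gaussian with covariance $\sigma^2I$ and with means at distance $s=|\theta|\sqrt{n_J}$. The total variation distance of these laws is $\Prob\{|\mathcal N(0,1)|\le s/(2\sigma)\}\le s/(2\sigma)$. Hence
\[
\Prob\Bigl\{|\hT_i-\cT_i|<\frac h4\Bigr\}
\le\frac1{2h}\int_{-h}^h\Bigl(\Prob_0\Bigl\{|\hT_i-\theta|<\frac h4\Bigr\}+\frac{|\theta|\sqrt{n_J}}{2\sigma}\Bigr)d\theta
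\le\frac14+\frac{h\sqrt{n_J}}{4\sigma},
\]
because, for each value of $\hT_i$, the $\theta$ within $h/4$ of it form an interval of length $h/2$. Averaging removes the conditioning.

Let $F$ be the total weight of the positions with $|\hT_i-\cT_i|<h/4$. By Jensen's inequality, $\sum_Jp_J\sqrt{n_J}\le(\sum_Jp_Jn_J)^{1/2}\le\sqrt{q|\Omega|}$, so $\E F\le\frac14+\frac18=\frac38$. By Markov's inequality, $F<3/4$ with probability at least $1/2$, and then
\[
\err(\hT,\cT)\ge\frac h4\sqrt{1-F}\ge\frac h8 .
\]
This probability is an average over $\cT$. So the conditional probability is at least $1/2$ for a set of $\cT$ of positive measure, and that set meets $K_{\br}$.
\end{proof}

\end{document}
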